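\documentclass{amsart}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Moment Recovery with Random SOS Objectives]
{A Sharp Threshold for Quadratic Moment Recovery with Random SOS Objectives}
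\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how well a random sum of squares objective recovers
moments of degree two from $m$ Gaussian equations.
The unknown measure has $r=o(n)$ affinely independent atoms
in the interior of a set $K\subseteq\re^n$.
The objective is generated by a square Gaussian matrix,
as in the method of Huang, Nie and Wang.
We prove that recovery has a sharp threshold at $m\sim c_*r^{2/5}n^{8/5}$,
for every relaxation order, with an explicit constant $c_*\approx 0.8405$.
In contrast, about $3rn$ equations suffice for the trace objective.
Below the threshold, when $m\gg rn\log(n/r)$,
we find the exact exponential rate of the number of random restarts needed.
When $m$ is a fixed fraction of the threshold, the returned moments
require at least a constant times $r^{1/5}n^{4/5}$ atoms, with high probability.
\end{abstract}

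\subjclass[2020]{Primary: 90C23, 90C22; Secondary: 44A60, 60B20.}
\keywords{moment, recovery, random objective, phase transition, relaxation}

\maketitle

\section{Introduction}

Let $K\subseteq\re^n$ be given by finitely many polynomial equations and weak inequalities.
For polynomials $a_1,\dots,a_m$ of degree at most $d$ and a vector $b\in\re^m$,
the moment recovery problem (MRP) asks for a Borel measure $\mu$ on $K$ with
\begin{equation}\label{mrp}
\int a_i(x)\,d\mu=b_i,\quad i=1,\dots,m.
\end{equation}
A solution is recorded by its vector of moments.
The \emph{length} of this vector is the least number of atoms
of a measure on $K$ having these moments. Short solutions are the desirable ones.
To find them, Huang, Nie and Wang \cite{HNW} solve
\begin{equation}\label{opt}
\left\{\begin{array}{cl}
\min & \int R\,d\mu\\
\st & \mu \text{ is a Borel measure on } K \text{ satisfying \eqref{mrp}}
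\end{array}\right.
\end{equation}
by Moment-SOS relaxations, where $R$ is a generic sum of squares (SOS).
In their computations,
\begin{equation}\label{R}
R(x)=\big\|G\,[x]_{\lceil d/2\rceil}\big\|^2 .
\end{equation}
In the above, $[x]_j$ lists the monomials of degree at most $j$
and $G$ is a square Gaussian matrix.
For compact $K$, they prove that the minimizer has length at most $m$,
and they observe much smaller lengths in experiments.
Random SOS objectives were used earlier for truncated moment problems \cite{Nie14}
and for completely positive decompositions \cite{FanZhou17,ZhouFan14}.
We refer to \cite{GM25} for later work on tensor decomposition by moment relaxations.

These results leave a basic question open.
If \eqref{mrp} has a very short solution, does a random objective find it,
either at once or after some restarts?
We answer this question for $d=2$ and Gaussian equations.

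\subsection*{Recovery from Gaussian equations}

Let $N=n+1$. Fix affinely independent points $u_1,\dots,u_r$ in the interior of $K$
and weights $\gamma_1,\dots,\gamma_r>0$.
The measure with these atoms and weights has the moment matrix
\begin{equation}\label{X0}
X_0=\gamma_1[u_1]_1[u_1]_1^T+\cdots+\gamma_r[u_r]_1[u_r]_1^T,
\end{equation}
whose rank is $r$. The equations are
\begin{equation}\label{model}
a_i(x)=[x]_1^TA_i[x]_1,\qquad b_i=\langle A_i,X_0\rangle,\qquad i=1,\dots,m,
\end{equation}
where each $A_i$ is the symmetric part of an $N\times N$ Gaussian matrix.
The matrices $A_1,\dots,A_m,G$ are independent.
We say that $R$ \emph{recovers} $X_0$ if $X_0$ is the only optimal moment matrix of \eqref{opt}.
When $m\ge 32rN$, with high probability $X_0$ is the only solution of length at most $r$
(see Section~\ref{sec:pre}). Recovery then means finding the shortest solution.

For the trace objective $R=1+\|x\|^2$, this is low rank matrix recovery \cite{RFP10},
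and about $3rn$ equations suffice \cite{OH10}.
For a general convex objective, the required number of equations is
the statistical dimension of a descent cone \cite{ALMT14,CRPW12}.
We refer to \cite{TGV21} for the optimal choice of objectives,
and to \cite{AB15,ORS} for ranks of optimizers
in other random models of semidefinite programming.
For the objective \eqref{R} and $r=o(n)$, the only earlier bounds that we know
are those valid for every positive definite objective.
About $rn$ equations are necessary, by a dimension count.
About $n^2/4$ are sufficient, because the feasible set is then a single point.
Both follow from \cite{ALMT14}.

\subsection*{Contributions}

The true number of equations is polynomially far from both bounds. Denote
\begin{equation}\label{mstar}
m_*\coloneqq c_*\,r^{2/5}N^{8/5},\qquad
c_*\coloneqq\Big(\frac{25\cdot 3^{19/2}}{2^{16}\pi^3}\Big)^{1/5}\approx 0.8405 .
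\end{equation}
For $0<\theta<1$, let $\rho\in(0,1)$ solve $\rho^4+2\rho^3=3\theta^{5/2}$, and denote
\begin{equation}\label{rate}
J(\theta)\coloneqq\tfrac12\big(\rho^2+\rho-2-3\log\rho\big).
\end{equation}
The function $J$ is continuous, positive and decreasing, and
$J(\theta)=\frac54\log(1/\theta)+O(1)$.
Consider the model \eqref{X0}--\eqref{model} with $n\to\infty$ and $r=o(n)$, and fix $\eps>0$.
The following statements hold with probability tending to one.

\begin{enumerate}[label=(\roman*)]

\item The objective \eqref{R} recovers $X_0$ if $m\ge(1+\eps)m_*$,
and it fails if $m\le(1-\eps)m_*$.
The same holds for every moment relaxation of \eqref{opt}.
See Theorem~\ref{thm:main}.

\item Let $m=\theta m_*$ with $\theta\le1-\eps$ and $m\gg rn\log(n/r)$.
The number of independent objectives that must be drawn until one recovers $X_0$ is
$\exp\big((1+o(1))\,rn\,J(\theta)\big)$.
This is also in Theorem~\ref{thm:main}.

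\item If $64rN\le m\le(1-\eps)m_*$, then every minimizer has length at least
a constant times $r\,(m/(rn))^{4/3}$.
If the cone of moment matrices is replaced by the whole positive semidefinite cone,
and $m/(rn)$ exceeds an absolute constant, then the minimizer has rank of order $\sqrt m$.
No extreme point has rank of larger order.
See Theorems~\ref{thm:length} and~\ref{thm:psd}.

\item If $G$ has $N+p$ rows, with $0\le p\le N$, then the required number of equations
has order $\min\{r^{2/5}n^{8/5},\,rn^4/p^3\}$.
Thus, the order $rn$ is restored exactly when $p$ has order $n$.
See Theorem~\ref{thm:rows}.

\end{enumerate}

The loss comes from the small singular values of a square Gaussian matrix.
It does not contradict any theorem of \cite{HNW},
but it limits what can be proved about the lengths returned by that method.
Our results concern $d=2$ only, while the experiments of \cite{HNW} have $d\ge3$.
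The assumption that the atoms are interior cannot be dropped:
if $K$ is the unit sphere, then $O(rn)$ equations suffice (Proposition~\ref{prop:good}).

Section~\ref{sec:pre} collects facts about Gaussian matrices.
The threshold and the cost of restarts are determined in Section~\ref{sec:mrp}.
Section~\ref{sec:length} bounds the returned lengths,
and Section~\ref{sec:gen} treats other objectives.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

We write $\mc S^N$ for the space of real symmetric $N\times N$ matrices,
with $\langle X,Y\rangle=\tr(XY)$, and $\mc S^N_+$ for its positive semidefinite cone.
The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$.
Eigenvalues are ordered as $\lambda_1(X)\le\lambda_2(X)\le\cdots$,
and the largest one is $\lmax(X)$.
The positive part $X_+$ of $X$ satisfies
\[
\|X_+\|_F=\max\{\langle X,Y\rangle:\ Y\succeq0,\ \|Y\|_F\le1\}.
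\]
So $\|X_+\|_F$ is $1$-Lipschitz, is monotone in the order $\preceq$,
and does not increase when $X$ is compressed to a subspace.

A Gaussian matrix has independent standard normal entries.
The letter $Z$ always denotes the symmetric part of a square Gaussian matrix,
independent of everything else. It is a standard Gaussian vector
in the space of symmetric matrices, and $\E_Z$ is the expectation over it.
The letters $c,C$ denote positive absolute constants, which may change from line to line.
Limits are taken as $n\to\infty$, and all data may depend on $n$.
We write w.h.p.\ for ``with probability tending to one''.

\medskip

If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{conc}
\Var f\le L^2,\qquad \Prob(|f-\E f|\ge u)\le2e^{-u^2/(2L^2)} .
\end{equation}
The singular values of a $q\times j$ Gaussian matrix, $q\ge j$, lie within $\sqrt j+u$
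of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$.
Moreover, $\E\|Z\|\le2\sqrt N$ in $\mc S^N$.
We refer to \cite{DS01,PS11} for these facts and for the Poincar\'e
and Sudakov--Fernique inequalities.

The statistical dimension of a closed convex cone $\mc D\subseteq\mc S^N$ is
\[
\delta(\mc D)\coloneqq
\E\Big(\max_{\Delta\in\mc D,\ \|\Delta\|_F\le1}\langle Z,\Delta\rangle\Big)^2
=\E\dist(Z,\mc D^\circ)^2,
\]
where $\mc D^\circ$ is the polar cone.
For the matrices in \eqref{model}, let $\mc L(X)\coloneqq(\langle A_i,X\rangle)_{i=1}^m$.

\begin{theorem}[{\cite[Theorem~7.1]{ALMT14}}]\label{thm:almt}
Let $\mc D$ be a closed convex cone and $\delta=\delta(\mc D)$.
With probability at least $1-C\exp\big(-c(m-\delta)^2/(m+\delta)\big)$,
we have $\mc D\cap\ker\mc L=\{0\}$ if $m>\delta$,
and $\mc D\cap\ker\mc L\ne\{0\}$ if $m<\delta$.
\end{theorem}

The Gaussian width of a compact set $S$ in a Euclidean space is
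$w(S)\coloneqq\E\max_{v\in S}\langle h,v\rangle$, where $h$ is standard Gaussian.

\begin{theorem}[\cite{Gor85}]\label{thm:gordon}
Let $S_1,S_2$ be compact subsets of unit spheres
and let $\Gamma$ be a Gaussian matrix of the matching size. Then
\[
\E\min_{u\in S_1}\max_{v\in S_2}v^T\Gamma u\ge w(S_2)-w(S_1),\qquad
\E\max_{u\in S_1}\max_{v\in S_2}v^T\Gamma u\le w(S_1)+w(S_2).
\]
\end{theorem}

Both random variables above are $1$-Lipschitz in $\Gamma$.
Hence, if $m\to\infty$ and $S\subseteq\mc S^N$ is a compact set
chosen independently of $\mc L$, then
\begin{equation}\label{escape}
w(S)\le\tfrac12\sqrt m\quad\Longrightarrow\quad
\text{w.h.p.\ no }\Delta\in S\text{ has }\|\Delta\|_F=1\text{ and }\mc L(\Delta)=0 .
\end{equation}
For instance, the set $\mc M_{2r}\coloneqq\{\Delta\in\mc S^N:\rank\Delta\le2r,\ \|\Delta\|_F\le1\}$
has width at most $\sqrt{2r}\,\E\|Z\|\le\sqrt{8rN}$.
This gives the uniqueness for $m\ge32rN$ stated in the introduction.

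\begin{theorem}\label{thm:sing}
The following hold for some absolute constants $c,C$.
\begin{enumerate}[label=(\roman*)]
\item \textup{(\cite{Sza91})} Let $\Gamma$ be an $N\times N$ Gaussian matrix and $1\le j\le N/2$.
With probability at least $1-Ce^{-cj^2}$,
\begin{equation}\label{szarek}
c\,j^2/N^2\le\lambda_j(\Gamma^T\Gamma/N)\le C\,j^2/N^2 .
\end{equation}
\item \textup{(\cite{RV09})} Let $G$ be an $(N+p)\times N$ Gaussian matrix and $1\le p\le N$.
With probability at least $1-Ce^{-cp}$, we have $\lambda_1(G^TG/N)\ge c\,p^2/N^2$.
\end{enumerate}
\end{theorem}

The next bound comes from the usual comparison argument for $\lmax(Z)$ (see \cite{DS01}).

\begin{lem}\label{lem:top}
If $B$ is symmetric and $B+\sigma I\succ0$, then
\begin{equation}\label{top1}
\E\,\lmax(Z-B)\le\sigma+\tfrac12\tr(B+\sigma I)^{-1}.
\end{equation}
If $B\succ0$ and $\tr B^{-1}\le\lambda_1(B)/2$, then $\E\,\lmax(Z-B)_+^2\le1$.
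\end{lem}

\begin{proof}
For unit vectors $u,v$, we have $\E(u^TZu-v^TZv)^2=2-2(u^Tv)^2\le2\|u-v\|^2$.
By the Sudakov--Fernique inequality, the left side of \eqref{top1} is at most
\[
\E\max_{\|v\|=1}\big(\sqrt2\,h^Tv-v^TBv\big)\le\sigma+\tfrac12\,\E\,h^T(B+\sigma I)^{-1}h .
\]
This proves \eqref{top1}. For the last claim, take $\sigma=-\lambda_1(B)/2$.
Then $(B+\sigma I)^{-1}\preceq2B^{-1}$, so $\lmax(Z-B)$ has nonpositive mean.
Its variance is at most one.
\end{proof}

\section{The Moment Recovery Problem with Random Objectives}\label{sec:mrp}

Let $G$ be an $(N+p)\times N$ Gaussian matrix, where $0\le p\le N$, and denote
\[
W\coloneqq G^TG/N .
\]
The case $p=0$ is \eqref{R}. The case $p=1$ is also natural.
There, the density of $W$ depends only on its trace,
so $W/\tr W$ is uniformly distributed among Gram matrices of trace one.
For $d=2$, the problem \eqref{opt} has the form
\begin{equation}\label{P}
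\left\{\begin{array}{cl}
\min & \langle W,X\rangle\\
\st & \mc L(X)=\mc L(X_0),\quad X\in\mc C,
\end{array}\right.
\end{equation}
where $\mc C$ is the cone $\mathscr R_2(K)$ of matrices $\int[x]_1[x]_1^T\,d\mu$
of measures on $K$.
The $k$th order moment relaxation (see \cite{HNW,Nie23}) also has this form.
Its cone $\mc C$ consists of the leading $N\times N$ blocks of those $k$th order
moment matrices which satisfy the semidefinite and localizing constraints. For all $k$,
\begin{equation}\label{sandwich}
\mathscr R_2(K)\subseteq\mc C\subseteq\mc S^N_+ .
\end{equation}

From now on, $X_0\in\mc S^N_+$ is a deterministic matrix of rank $r\ge1$,
and $X_0\in\mc C\subseteq\mc S^N_+$.
We say that $X_0$ is \emph{recovered} if it is the unique minimizer of \eqref{P}.
The cone $\mc C$ is called \emph{admissible} if it contains
every positive semidefinite matrix sufficiently close to $X_0$.
Clearly, $\mc S^N_+$ is admissible.

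\begin{prop}\label{prop:adm}
If $X_0$ is as in \eqref{X0}, with all $u_i$ in the interior of $K$,
then every cone satisfying \eqref{sandwich} is admissible.
\end{prop}

\begin{proof}
A matrix $X\succeq0$ close to $X_0$ is a positive multiple of
$\left[\begin{smallmatrix}1&v^T\\ v&\Sigma+vv^T\end{smallmatrix}\right]$ with $\Sigma\succeq0$.
The pair $(v,\Sigma)$ is close to the pair $(v_0,\Sigma_0)$ of $X_0$.
Let $\xi$ be a random vector equal to $u_i$ with probability proportional to $\gamma_i$.
It has mean $v_0$ and covariance $\Sigma_0$.
So $\xi=v_0+\Sigma_0^{1/2}\zeta$ for a finitely supported $\zeta$
with mean zero and identity covariance.
(The coordinates of $\zeta$ in $\ker\Sigma_0$ can be taken as independent random signs.)
The vector $v+\Sigma^{1/2}\zeta$ has mean $v$ and covariance $\Sigma$.
Each of its finitely many values tends to some $u_i$ as $X\to X_0$.
Hence, $X\in\mathscr R_2(K)$ when $X$ is close enough to $X_0$.
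\end{proof}

Let $X_\perp$ be the compression of $X$ to $\ker X_0$,
and let $X_T$ be the orthogonal projection of $X$ onto $T\coloneqq\{X:X_\perp=0\}$.
Note that $rN/2\le\dim T\le rN$. Denote
\begin{gather*}
\mc D\coloneqq\{\Delta\in\mc S^N:\ \Delta_\perp\succeq0,\ \langle W,\Delta\rangle\le0\},
\qquad\delta\coloneqq\delta(\mc D),\\
\beta\coloneqq\|W_T\|_F^2/r,\qquad
F(t)\coloneqq\E_Z\|(Z_\perp-tW_\perp)_+\|_F^2 .
\end{gather*}
These depend on $W$ and $X_0$, but not on $\mc L$ or $\mc C$.
The next two lemmas follow the descent cone method of \cite{ALMT14,CRPW12}.
In both of them, $W$ can be any fixed positive definite matrix.

\begin{lem}\label{lem:cone}
Let $0<\eps\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\le(1-\eps)m$, then $X_0$ is recovered with probability at least $1-Ce^{-c\eps^2m}$.
\item If $\delta\ge(1+\eps)m$ and $\mc C$ is admissible,
then $X_0$ is a minimizer of \eqref{P} with probability at most $Ce^{-c\eps^2\delta}$.
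\end{enumerate}
\end{lem}

\begin{proof}
(i) If $X$ is feasible and $\langle W,X\rangle\le\langle W,X_0\rangle$,
then $X-X_0\in\mc D\cap\ker\mc L$. So Theorem~\ref{thm:almt} applies.

(ii) The interior of $\mc D$ is given by $\Delta_\perp\succ0$ and $\langle W,\Delta\rangle<0$.
It contains $tI-X_0$ for small $t>0$.
If $\ker\mc L$ contains an interior point $\Delta$, then for small $t>0$ the matrix
$X_0+t\Delta$ is positive definite, belongs to $\mc C$, and is better than $X_0$.
The interior of $\mc D$, together with $0$, is an increasing union of closed convex cones.
Their statistical dimensions tend to $\delta$, by monotone convergence.
Applying Theorem~\ref{thm:almt} to them gives the bound.
\end{proof}

\begin{lem}\label{lem:delta}
For every $t\ge0$,
\begin{equation}\label{dup}
\delta\le rN+r\beta t^2+F(t).
\end{equation}
For $0=t_0<t_1<\cdots<t_L<t_{L+1}=\infty$, with $F(\infty)\coloneqq0$,
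\begin{equation}\label{dlow}
\sqrt\delta\ge\min_{0\le j\le L}\sqrt{r\beta t_j^2+F(t_{j+1})}-2L-1 .
\end{equation}
\end{lem}

\begin{proof}
The polar of $\mc D$ is the closure of $\{tW-S:\ t\ge0,\ S\succeq0,\ S_T=0\}$.
Let $f(t)\coloneqq\|(Z_\perp-tW_\perp)_+\|_F$. Minimizing over $S$, we get
\[
\dist(Z,\mc D^\circ)^2=\inf_{t\ge0}\big(\|Z_T-tW_T\|_F^2+f(t)^2\big).
\]
Fixing $t$ and taking expectations gives \eqref{dup}.
Next, $\|Z_T-tW_T\|_F\ge|t\sqrt{r\beta}-\xi|$,
where $\xi=\langle Z,W_T\rangle/\|W_T\|_F$ is standard normal.
Since $f$ is nonincreasing, the triangle inequality in $\re^2$ gives
\[
\dist(Z,\mc D^\circ)\ge\min_{0\le j\le L}\sqrt{r\beta t_j^2+F(t_{j+1})}
-|\xi|-\sum_{j=1}^L\big|f(t_j)-\sqrt{F(t_j)}\big| .
\]
Each $f(t_j)$ has variance at most one and second moment $F(t_j)$.
So each term of the last sum has mean at most $2$, and \eqref{dlow} follows.
\end{proof}

It remains to estimate $F$ and $\beta$ for the random matrix $W$. Denote
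\[
\tau(s)\coloneqq N^2s^{-3/2},\qquad s_*\coloneqq(rN^4)^{1/5}.
\]
Then $m_*=c_*s_*^2$ and
\begin{equation}\label{balance}
r\,\tau(s)^2=s_*^5/s^3 .
\end{equation}
The $s$th eigenvalue of $\tau(s)W$ has order $\sqrt s$,
which is also the norm of $Z$ on a subspace of dimension $s$.
We will see that $F(\tau(s))$ has order $s^2$.
This balances \eqref{balance} at $s=s_*$, which explains the exponents in \eqref{mstar}.
If $r=o(N)$, then
\begin{equation}\label{scales}
r=o(s_*),\qquad s_*=o(N),\qquad rN=o(s_*^2),\qquad rN=o(s_*^3/N).
\end{equation}

Let $\Gamma$ consist of the first $N$ rows of $G$.
For $1\le s_0\le N/4$, let $\Omega(s_0)$ be the event that \eqref{szarek}
holds for all integers $j\in[s_0,N/2]$.
Its probability is at least $1-Ce^{-cs_0^2}$.
Since $W\succeq\Gamma^T\Gamma/N$, on this event we have
\begin{equation}\label{eiglow}
\lambda_j(W)\ge c\,j^2/N^2\qquad(s_0\le j\le N).
\end{equation}

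\begin{lem}\label{lem:rough}
On $\Omega(s_0)$, the following hold for every real $s\ge s_0$.
\begin{enumerate}[label=(\roman*)]
\item $\E_Z\,\lmax(Z-\tau(s)W)_+^2\le Cs$.
\item $F(\tau(s))\le Cs^2+N$.
\item If $s$ is an integer and $\max\{r,p\}\le s\le N/6$, then $F(c\,\tau(s))\ge s^2/16$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B=\tau(s)W$. By \eqref{eiglow}, $\lambda_j(B)\ge cj^2s^{-3/2}$ for $j\ge s$.

(i) We have $\tr(B+\sqrt s\,I)^{-1}\le\sqrt s+C\sum_{j>s}s^{3/2}j^{-2}\le C\sqrt s$.
Now use \eqref{top1} with $\sigma=\sqrt s$, and then \eqref{conc}.

(ii) Let $B'$ be the restriction of $B$ to the span of its eigenvectors of index $j>Ls$.
Then $\lambda_1(B')\ge cL^2\sqrt s$ and $\tr(B')^{-1}\le C\sqrt s/L$.
For a large absolute constant $L$, the last claim of Lemma~\ref{lem:top} applies to $B'$.
By interlacing, at most $Ls$ eigenvalues of $Z-B$
exceed the largest eigenvalue of its compression to this span.
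So (i) gives
\[
F(\tau(s))\le\E_Z\|(Z-B)_+\|_F^2\le Ls\cdot Cs+N .
\]
If the span is zero, then $N\le Ls$ and the bound follows from (i) alone.

(iii) Let $Z_E,W_E$ be the compressions of $Z,W$ to the span $E$
of the first $s$ eigenvectors of $W_\perp$. By interlacing,
\[
\lambda_s(W_\perp)\le\lambda_{s+r+p}(\Gamma^T\Gamma/N)\le Cs^2/N^2 .
\]
So $\|W_E\|_F\le Cs/\tau(s)$. By symmetry, $\E\|(Z_E)_+\|_F^2=s(s+1)/4$. Therefore,
$\sqrt{F(t)}\ge s/2-t\|W_E\|_F\ge s/4$ when $t\le c\,\tau(s)$.
\end{proof}

The exact size of $F$ is governed by the constant
\[
\kappa\coloneqq\frac{27\sqrt3\cdot2^{1/3}}{160\pi}\approx0.1172 .
\]
To obtain it, we use Pastur's equation \cite{Pas72},
derived by Gaussian integration by parts as in \cite{PS11}.
Only a vanishing fraction of the spectrum contributes to $F$,
so we need an error bound that does not depend on the matrix size.
A limiting equation of the same form arises for the one-dimensional Laplacian
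with random matrix disorder \cite{FLD20}.

\begin{lem}\label{lem:pastur}
For each $\eps>0$, there exist $\eps'>0$, $s_0$ and a finite set $\Theta\subseteq(0,\infty)$
with the following property.
Let $s\ge s_0$, let $D\succeq0$ have at most $s^2$ rows,
and let $\varphi(\omega)\coloneqq s^{-1}\tr(D-\omega I)^{-1}$.
If $|\varphi(-\sigma)-\sigma^{-1/2}|\le\eps'$ for all $\sigma\in\Theta$, then
\[
\Big|\,s^{-1}\,\E\big\|(s^{-1/2}Z-D)_+\big\|_F^2-\kappa\,\Big|\le\eps .
\]
\end{lem}

\begin{proof}
It suffices to consider a sequence of pairs $(s,D)$ such that $s\to\infty$ and
$\varphi(-\sigma)\to\sigma^{-1/2}$ for every rational $\sigma>0$.
Let $\nu_s$ be $s^{-1}$ times the expected counting measure
of the eigenvalues of $D-s^{-1/2}Z$.
We show that $\int_{-\infty}^0x^2\,d\nu_s\to\kappa$ along a subsequence.
We can assume $\varphi(-1)\le2$. For $\omega\notin[0,\infty)$,
\begin{equation}\label{phibd}
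|\varphi(\omega)|\le\varphi(-1)\sup_{x\ge0}\frac{x+1}{|x-\omega|}
\le2+\frac{2|\omega+1|}{\dist(\omega,[0,\infty))}.
\end{equation}
By Vitali's theorem, $\varphi(\omega)\to(-\omega)^{-1/2}$ locally uniformly off $[0,\infty)$,
with the principal branch.

Fix $z$ with $\eta\coloneqq\im z>0$, and denote
\[
Q\coloneqq(D-s^{-1/2}Z-zI)^{-1},\qquad\hat g\coloneqq s^{-1}\tr Q,\qquad
g_s\coloneqq\E\hat g=\int\frac{d\nu_s(x)}{x-z}.
\]
Also let $Q_0\coloneqq(D-(z+g_s/2)I)^{-1}$.
For a fixed matrix $M$, we have $\E\,ZMZ=\frac12((\tr M)I+M^T)$.
Integrating by parts in the identity $(D-zI)Q=I+s^{-1/2}ZQ$, we get
\[
(D-zI)\,\E Q=I+\tfrac12\E[\hat gQ]+\tfrac1{2s}\E Q^2 .
\]
Subtract $\frac12g_s\E Q$, multiply by $Q_0$ and take the trace. This gives
\[
g_s-\varphi(z+g_s/2)=\tfrac12\E\big[(\hat g-g_s)\,s^{-1}\tr(Q_0Q)\big]
+\tfrac1{2s^2}\E\tr(Q_0Q^2).
\]
Note that $\|Q\|\le1/\eta$, $\|Q_0\|\le2/\im g_s$ and $\E\|Q\|_F^2=s\im g_s/\eta$.
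By the Poincar\'e inequality,
\[
\Var\big(s^{-1}\tr(MQ)\big)\le s^{-3}\E\|QMQ\|_F^2\le\|M\|^2s^{-2}\eta^{-3}\im g_s .
\]
Using this for $M=I$ and $M=Q_0$, we obtain
\begin{equation}\label{pastur}
|g_s-\varphi(z+g_s/2)|\le s^{-2}\eta^{-3}+s^{-1}\eta^{-1}.
\end{equation}

By \eqref{phibd} and \eqref{pastur}, the values of $g_s$ at $z=4\mathrm i$ are bounded.
Each $g_s$ maps the upper half plane into itself.
So, along a subsequence, $g_s$ converges locally uniformly to a function $g$ with $\im g\ge0$,
and $\nu_s$ converges vaguely to the measure $\nu$ in the Nevanlinna representation of $g$.
By \eqref{pastur}, $g=(-z-g/2)^{-1/2}$. Hence, $g$ has positive real part and
\begin{equation}\label{cubic}
z=-g/2-g^{-2},\qquad\text{that is,}\qquad g^3+2zg^2+2=0 .
\end{equation}
In particular, $g$ is bounded on bounded sets.
For real $z=x$, the cubic has exactly one negative root.
The other two roots are positive if $x\le x_0\coloneqq-\frac34\cdot4^{1/3}$,
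and they are nonreal if $x>x_0$.
By Stieltjes inversion, $\nu$ is supported in $[x_0,\infty)$ and has density $\pi^{-1}\im g(x)$,
where $g(x)$ is the root in the upper half plane. Let
\[
\Psi(g)\coloneqq\frac{g^4}{32}+\frac{3g}{4}-\frac{3}{4g^2}-\frac1{5g^5}.
\]
By \eqref{cubic}, $\Psi'(g(x))=-x^3$.
So $\frac13\big(x^3g(x)+\Psi(g(x))\big)$ is a primitive of $x^2g(x)$. It is real at $x_0$.
At $x=0$, we have $g=2^{1/3}e^{\mathrm i\pi/3}$ and $g^3=-2$, so $\Psi(g)=\frac{81}{80}g$. Thus,
\[
\int_{-\infty}^0x^2\,d\nu=\frac1{3\pi}\cdot\frac{81}{80}\cdot2^{1/3}\cdot\frac{\sqrt3}2=\kappa .
\]
Finally, \eqref{top1} gives $\E\,\lmax(s^{-1/2}Z-D)\le1+\varphi(-1)/2\le2$.
This eigenvalue is $s^{-1/2}$-Lipschitz in $Z$, and there are at most $s^2$ eigenvalues.
By \eqref{conc}, $\int_{-\infty}^{-3}x^2\,d\nu_s\le Cse^{-cs}\to0$.
Together with the vague convergence, this completes the proof.
\end{proof}

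\begin{prop}\label{prop:F}
Suppose $p\le1$ and $r=o(N)$. Fix $\alpha,\eps>0$ and let $s=\alpha s_*$.
There exists $c'>0$ such that, for all large $n$,
\[
\Prob\big(|F(\tau(s))-\kappa s^2|>\eps s^2\big)\le\exp(-c's_*^3/N).
\]
\end{prop}

\begin{proof}
We can write $W_\perp=H^TH/N$ for an $(N+p)\times(N-r)$ Gaussian matrix $H$.
Let $D=Ns^{-2}H^TH$. Then $F(\tau(s))=s\,\E_Z\|(s^{-1/2}Z_\perp-D)_+\|_F^2$,
and $N\le s^2$ for large $n$.
By Lemma~\ref{lem:pastur}, it is enough to control
$\phi\coloneqq\varphi(-\sigma)$ for each fixed $\sigma>0$.

Let $\eta=\sigma s^2/N$ and $Q=(H^TH+\eta I)^{-1}$, so that $\phi=(s/N)\tr Q$.
Integration by parts in the entries of $H$ gives
\[
\E\tr(HQH^T)=\E\big[(N+p)\tr Q-\tr(HQH^T)\tr Q-\|HQ\|_F^2\big].
\]
Here, $\tr(HQH^T)=N-r-\eta\tr Q$ and $\|HQ\|_F^2\le\tr Q$. Dividing by $N$, we get
\[
\Big|\sigma\,\E\phi^2-\frac{N-r}N\Big|\le\frac{\eta+r+p+1}{s}\,\E\phi .
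\]
By \eqref{scales}, the fraction on the right tends to zero. So $\E\phi^2\to1/\sigma$.

The gradient of $\tr Q$ in $H$ is $-2HQ^2$, and its squared norm is at most $4\eta^{-2}\tr Q$.
Hence, $\sqrt\phi$ is Lipschitz in $H$ with constant $\sigma^{-1}(N/s^3)^{1/2}$,
which tends to zero.
By \eqref{conc}, $\sqrt\phi-\E\sqrt\phi\to0$ in $L^4$, so $\E\sqrt\phi\to\sigma^{-1/4}$.
A second use of \eqref{conc} gives the required bound
for the probability that $|\phi-\sigma^{-1/2}|>\eps'$.
\end{proof}

By \eqref{scales}, such deviations of $F$ are less likely than $e^{-LrN}$ for every fixed $L$.
The quantity $\beta$ deviates more easily, so it determines the cost of restarts.

\begin{prop}\label{prop:beta}
Suppose $r=o(N)$. Then w.h.p.\ $2\le\beta\le9$.
If also $p\le1$, then $\beta\to3$ in probability, and
\begin{equation}\label{ldp}
\log\Prob\big(\beta\le3\vartheta^{5/2}\big)=-(1+o(1))\,rN\,J(\vartheta)
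\end{equation}
whenever $\vartheta\in(0,1)$ is constant or tends to zero.
\end{prop}

\begin{proof}
In an orthonormal basis adapted to the range of $X_0$, write $G=[\,G_1\ \ H\,]$,
where $G_1$ has $r$ columns.
Let $G_1=O(G_1^TG_1)^{1/2}$ be the polar decomposition.
Then $G_2\coloneqq H^TO$ is an $(N-r)\times r$ Gaussian matrix independent of $G_1$.
With $P_i\coloneqq G_i^TG_i/N$, we have
\[
r\beta=N^{-2}\big(\|G_1^TG_1\|_F^2+2\|H^TG_1\|_F^2\big)=\tr P_1^2+2\tr(P_1P_2).
\]
Since $r=o(N)$, both $\|P_1-(1+p/N)I\|$ and $\|P_2-I\|$ tend to zero in probability.
This proves all the claims except \eqref{ldp}.

Let $p\le1$, and let $\rho$ correspond to $\vartheta$ as in \eqref{rate}.
Denote $\zeta_i\coloneqq(\det P_i)^{1/r}$.
By the inequality of arithmetic and geometric means, $\beta\ge\zeta_1^2+2\zeta_1\zeta_2$.
Each $\det(NP_i)$ is a product of $r$ independent chi-square variables,
whose degrees of freedom lie in $[N-2r,N+1]$.
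So Stirling's formula gives, for fixed $a\in(0,1)$,
\begin{equation}\label{negmom}
\log\E\,\zeta_i^{-(1-a)rN/2}=\tfrac12rN\big(1-a+a\log a+o(1)\big).
\end{equation}
Suppose $\vartheta$ is constant and $\beta\le3\vartheta^{5/2}=\rho^4+2\rho^3$.
The weighted inequality of means gives
\[
1\ge\frac{\rho}{\rho+2}\cdot\frac{\zeta_1^2}{\rho^4}
+\frac2{\rho+2}\cdot\frac{\zeta_1\zeta_2}{\rho^3}
\ge\Big[\Big(\frac{\zeta_1}{\rho^2}\Big)^{1+\rho}\,\frac{\zeta_2}\rho\Big]^{2/(\rho+2)} .
\]
Hence, $(\rho^2/\zeta_1)^{1-\rho^2}(\rho/\zeta_2)^{1-\rho}\ge1$.
Raise this to the power $rN/2$ and apply Markov's inequality,
using \eqref{negmom} with $a=\rho^2$ and $a=\rho$. We get
\[
\log\Prob(\beta\le3\vartheta^{5/2})\le\tfrac12rN\big(2-\rho^2-\rho+3\log\rho+o(1)\big),
\]
which is the upper bound in \eqref{ldp}.
If $\vartheta\to0$, we use $\zeta_1\zeta_2\le\frac32\vartheta^{5/2}$ instead.
By \eqref{negmom}, the logarithm of the probability is at most
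$-\frac54(1-a)rN\log(1/\vartheta)+O(rN)$ for every fixed $a\in(0,1)$.
Letting $a\to0$ gives the upper bound again.

For the lower bound, fix $\eps\in(0,1)$ and let $\tilde\rho=(1-\eps)\rho$.
Let $\tilde\Prob$ be the law under which the entries of $G_1$ and $G_2$
have variances $\tilde\rho^{\,2}$ and $\tilde\rho$.
Under $\tilde\Prob$, the ratio $\beta/(\tilde\rho^{\,4}+2\tilde\rho^{\,3})$
tends to one in probability.
So the event $\mc E=\{\beta\le3\vartheta^{5/2}\}$ has $\tilde\Prob(\mc E)\to1$.
The relative entropy of $\tilde\Prob$ with respect to $\Prob$ equals
\[
\tfrac12r(N+p)\big(\tilde\rho^{\,2}-1-2\log\tilde\rho\big)
+\tfrac12r(N-r)\big(\tilde\rho-1-\log\tilde\rho\big).
\]
This is at most $(1+o(1))\,rN\big(J(\vartheta)-\frac32\log(1-\eps)\big)$.
On the other hand, the relative entropy is at least
$\tilde\Prob(\mc E)\log(1/\Prob(\mc E))-\log2$.
Since $J(\vartheta)$ is bounded away from zero and $\eps$ is arbitrary,
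the lower bound follows.
\end{proof}

We can now prove the main result.
By Proposition~\ref{prop:adm}, it applies to \eqref{opt} and to all its moment relaxations.

\begin{theorem}\label{thm:main}
Suppose $p\in\{0,1\}$, $r=o(N)$ and $\mc C$ is admissible.
Let $\theta\coloneqq m/m_*$ and fix $\eps\in(0,1)$. Then, we have:
\begin{enumerate}[label=(\roman*)]
\item If $\theta\ge1+\eps$, then w.h.p.\ $X_0$ is recovered.
If $\theta\le1-\eps$, then w.h.p.\ $X_0$ is not a minimizer of \eqref{P}.

\item If $\theta\le1-\eps$ and $m/(rN\log(N/r))\to\infty$, then
\[
\log\Prob(X_0\text{ is recovered})=-(1+o(1))\,rN\,J(\theta).
\]

\item Under the assumptions of (ii), suppose \eqref{P} is solved for
$M$ independent copies of $W$, with the same equations.
If $\log M\le(1-\eps)rNJ(\theta)$, then w.h.p.\ no copy recovers $X_0$.
If $\log M\ge(1+\eps)rNJ(\theta)$, then w.h.p.\ some copy recovers $X_0$.
\end{enumerate}
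\end{theorem}

\begin{proof}
Fix $\vartheta,\eta>0$.
We first show that, outside an event of probability at most $\exp(-c's_*^3/N)$
with $c'=c'(\vartheta,\eta)>0$, for large $n$ we have
\begin{equation}\label{key}
\beta\le3\vartheta^{5/2}\ \Rightarrow\ \delta\le(\vartheta+\eta)m_*,\qquad
\beta\ge3\vartheta^{5/2}\ \Rightarrow\ \delta\ge(\vartheta-\eta)m_* .
\end{equation}
A direct computation gives
\begin{equation}\label{minim}
\min_{\alpha>0}\big(3\vartheta^{5/2}\alpha^{-3}+\kappa\alpha^2\big)
=\tfrac{15}2\big(\tfrac{2\kappa}9\big)^{3/5}\vartheta=c_*\vartheta .
\end{equation}
For the first implication, use \eqref{dup} at $t=\tau(\alpha s_*)$,
where $\alpha$ is the minimizer.
Here, $rt^2=\alpha^{-3}s_*^2$ and $rN=o(s_*^2)$,
while $F(t)$ is given by Proposition~\ref{prop:F}.
For the second implication, take $\alpha_1>\cdots>\alpha_L$
with $\alpha_1$ large, $\alpha_L$ small and consecutive ratios close to one.
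By \eqref{minim}, they can be chosen such that all the numbers
\[
\kappa\alpha_1^2,\qquad
3\vartheta^{5/2}\alpha_j^{-3}+\kappa\alpha_{j+1}^2\ \ (1\le j<L),\qquad
3\vartheta^{5/2}\alpha_L^{-3}
\]
exceed $c_*(\vartheta-\eta/2)$.
Then use \eqref{dlow} and Proposition~\ref{prop:F} at $t_j=\tau(\alpha_js_*)$.

(i) Since $\beta\to3$ in probability, \eqref{key} shows that $\delta/m_*\to1$ in probability.
The conclusion follows from Lemma~\ref{lem:cone}, applied conditionally on $W$.

(ii) Let $\Lambda\coloneqq rNJ(\theta)$. Then $\Lambda\to\infty$.
Also $\Lambda=o(m)$, because $1/\theta\le(N/r)^{3/5}$ for large $n$.
By passing to subsequences, we can assume $\theta\to\theta_0\in[0,1)$.
We claim that for every $\eps_1>0$ there exists $\eps_2\in(0,1)$ such that, for large $n$,
\begin{equation}\label{claim}
\Prob\big(\delta\le(1-\eps_2)m\big)\ge e^{-(1+\eps_1)\Lambda},\qquad
\Prob\big(\delta\le(1+\eps_2)m\big)\le e^{-(1-\eps_1)\Lambda}.
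\end{equation}

If $\theta_0>0$, apply \eqref{key} with $\vartheta=(1\mp3\eps_2)\theta_0$ and $\eta=\eps_2\theta_0$.
The exceptional events are negligible, since $\Lambda=O(rN)=o(s_*^3/N)$.
For small $\eps_2$, \eqref{claim} follows from \eqref{ldp} and the continuity of $J$.

If $\theta_0=0$, let $s_1=\gamma\sqrt m$ for a small absolute constant $\gamma$,
and let $s_2=\lceil8\sqrt m\rceil$.
For large $n$, we have $\max\{r,p\}\le s_2\le N/6$.
By \eqref{balance}, both $r\tau(s_1)^2$ and $r\tau(s_2)^2$
lie between $cm\theta^{-5/2}$ and $Cm\theta^{-5/2}$.
Suppose $\Omega(s_1)$ holds.
By \eqref{dup} and Lemma~\ref{lem:rough}(ii) at $s_1$,
we get $\delta\le m/2$ if $\beta\le c\,\theta^{5/2}$.
By \eqref{dlow} with $L=1$ and Lemma~\ref{lem:rough}(iii) at $s_2$,
we get $\sqrt\delta\ge2\sqrt m-3$ if $\beta\ge C\theta^{5/2}$.
The event $\Omega(s_1)$ fails with probability at most $Ce^{-cm}$, which is negligible.
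Moreover, $J(a\theta)/J(\theta)\to1$ for each fixed $a>0$.
So \eqref{ldp} gives \eqref{claim} with $\eps_2=1/2$.

By \eqref{claim} and Lemma~\ref{lem:cone}, for large $n$ the probability of recovery lies between
$\frac12e^{-(1+\eps_1)\Lambda}$ and $e^{-(1-\eps_1)\Lambda}+Ce^{-c\eps_2^2m}$.
Since $\Lambda=o(m)$ and $\eps_1$ is arbitrary, (ii) is proved.

(iii) The first statement follows from (ii) and a union bound.
For the second one, pass to subsequences as before and use \eqref{claim} with $\eps_1=\eps/2$.
Then w.h.p.\ some copy of $W$ has $\delta\le(1-\eps_2)m$.
The first such copy is independent of $\mc L$,
so it recovers $X_0$ w.h.p.\ by Lemma~\ref{lem:cone}(i).
\end{proof}

In the random moment problems of \cite{HNW}, it is the monomial coefficients of $a_i$
that are normally distributed.
This changes the required number of equations by a factor of at most two.
The proof is a condition number bound, as in \cite{ALW20}.

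\begin{cor}\label{cor:mono}
In Theorem~\ref{thm:main}, let the quadratic polynomials $a_i$
have independent standard normal coefficients instead.
Then w.h.p.\ $X_0$ is recovered if $\theta\ge2+\eps$,
and w.h.p.\ it is not a minimizer if $\theta\le\frac12-\eps$.
\end{cor}

\begin{proof}
Let $\Phi$ multiply the off-diagonal entries of a matrix by $2^{-1/2}$.
The new equations are given by $\mc L\circ\Phi$,
so Lemma~\ref{lem:cone} holds with $\delta(\Phi\mc D)$ in place of $\delta$.
For a closed convex cone, let $\bar w$ be the width of its intersection with the unit ball.
By \eqref{conc}, $\bar w^2$ differs from the statistical dimension by at most one.
Since $\|\Phi\|\,\|\Phi^{-1}\|=\sqrt2$, the Sudakov--Fernique inequality shows that
$\bar w(\Phi\mc D)/\bar w(\mc D)$ lies in $[2^{-1/2},2^{1/2}]$.
Now use that $\delta/m_*\to1$ in probability.
\end{proof}

\begin{exm}\label{exm:ball}
Let $K$ be the unit ball and let the unknown measure be the Dirac measure at the origin, so $r=1$.
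Take $p=0$ and the equations \eqref{model}.
The value $\rho=1/2$ gives $\theta=(5/48)^{2/5}\approx0.405$ and
$J(\theta)=\frac32\log2-\frac58\approx0.415$.
So, with about $0.34\,n^{8/5}$ equations,
the logarithm of the required number of restarts is about $0.415\,n$.
For $m=\lfloor n^{3/2}\rfloor$, the required number of restarts is $n^{(1+o(1))n/8}$.
In both cases, the trace objective finds the Dirac measure w.h.p.\
by one first order relaxation (see Proposition~\ref{prop:good}).
\end{exm}

\section{Lengths of the returned decompositions}\label{sec:length}

When recovery fails, the minimizer might still be almost as short as $X_0$.
This section rules that out, for $m$ much larger than $rN$.
Note that the length of a moment matrix is at least its rank.

\begin{theorem}\label{thm:length}
Suppose $p\in\{0,1\}$, $r=o(N)$ and $\mc C$ is admissible.
If $64rN\le m\le(1-\eps)m_*$ for a fixed $\eps>0$,
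then w.h.p.\ every minimizer $X$ of \eqref{P} satisfies
\[
\rank X\ge c\,r\Big(\frac m{rN}\Big)^{4/3}.
\]
\end{theorem}

\begin{proof}
Condition on a matrix $G$ for which $\Omega(s_*)$ holds and $\beta\le4$. This happens w.h.p. Let
\[
S\coloneqq\{\Delta\in\mc D:\ \|\Delta\|_F\le1,\ \rank\Delta_\perp\le\ell\}.
\]
Take $t=\frac18\sqrt{m/r}$. Then $t=\tau(s)$ for $s=(64rN^4/m)^{1/3}\ge s_*$.
For $\Delta\in S$, we have $\tr\Delta_\perp\le\sqrt\ell$, and hence
\[
\langle Z,\Delta\rangle\le\langle Z-tW,\Delta\rangle
\le\|Z_T\|_F+t\sqrt{r\beta}+\sqrt\ell\,\lmax(Z-tW)_+ .
\]
By Lemma~\ref{lem:rough}(i), $w(S)\le\frac18\sqrt m+\frac14\sqrt m+C\sqrt{\ell s}$.
This is at most $\frac12\sqrt m$ for $\ell=cm/s$.
By Theorem~\ref{thm:main}(i), w.h.p.\ every minimizer $X$ differs from $X_0$.
If $\rank X\le\ell$, then $(X-X_0)/\|X-X_0\|_F$ lies in $S\cap\ker\mc L$.
W.h.p.\ this is impossible, by \eqref{escape}.
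It remains to note that $m/s=\frac14r(m/(rN))^{4/3}$.
\end{proof}

When $m/m_*$ is a constant, the above bound has order $r^{1/5}N^{4/5}$,
which is the order of $\sqrt m$.
For $\mc C=\mc S^N_+$, the order $\sqrt m$ persists far below the threshold.
In this case, \eqref{P} is the first order relaxation for $K=\re^n$.
It is also the recovery problem for order two tensors with positive decompositions
over the unit sphere of $\re^N$, with the homogeneous objective $\|Gx\|^2$.
The decomposition length of such a tensor equals its rank.

\begin{theorem}\label{thm:psd}
Suppose $p\in\{0,1\}$, $\mc C=\mc S^N_+$ and $m\to\infty$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $m\le cN^{8/5}$, and the rank $r\ge1$ of $X_0$ is arbitrary.
\item $r=o(N)$ and $128rN\le m\le(1-\eps)m_*$ for a fixed $\eps>0$.
\end{enumerate}
Then w.h.p.\ the problem \eqref{P} has a unique minimizer $X$, and
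\[
c\sqrt m\le\rank X\le\sqrt{2m}.
\]
\end{theorem}

\begin{proof}
Since $W\succ0$, a minimizer exists.
The optimal value is a concave function of $W$, and each minimizer is a supergradient.
As $W$ has a density, the minimizer $X$ is almost surely unique.
So it is an extreme point of the feasible set,
and the Barvinok--Pataki bound \cite{Bar95,Pat98} gives $\rank X\,(\rank X+1)\le2m$.

For the lower bound, let $s=\lceil8\sqrt m\rceil$, which is $o(N)$.
Condition on a matrix $G$ such that $\Omega(s)$ holds and
\begin{equation}\label{Wgood}
\|W\|\le9,\qquad\|W^{1/2}X_0\|_F\ge\tfrac12\|X_0\|_F .
\end{equation}
This happens w.h.p., because $\langle W,X_0^2\rangle/\|X_0\|_F^2$
has mean at least one and variance $O(1/N)$.

First, we bound the feasible set of the dual problem,
which consists of the vectors $\xi\in\re^m$ with $W\succeq\sum_i\xi_iA_i$.
Let $E$ be the span of the first $s$ eigenvectors of $W$.
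Let $S_E$ be the set of matrices $Y\succeq0$ with range in $E$ and $\|Y\|_F=1$.
The maximum of $\langle Z,Y\rangle$ on $S_E$ equals $\|(Z_E)_+\|_F$ if this is nonzero,
and it is always at least a fixed diagonal entry of $Z_E$. So $w(S_E)\ge s/2-2$.
By Theorem~\ref{thm:gordon}, w.h.p.
\[
\max_{Y\in S_E}\xi^T\mc L(Y)\ge\tfrac14s\|\xi\|\qquad\text{for all }\xi\in\re^m .
\]
On $S_E$, we have $\langle W,Y\rangle\le\sqrt s\,\lambda_s(W)\le Cs/\tau(s)$,
by \eqref{szarek} and interlacing.
Hence, every dual feasible $\xi$ has $\|\xi\|\le C/\tau(s)$.
In particular, the dual optimum is attained.
There is no duality gap, since $\xi=0$ is strictly feasible.
Let $V$ be the range of $X$.
For an optimal $\xi$, the matrix $W-\sum_i\xi_iA_i$ vanishes on $V$. Therefore,
\begin{equation}\label{slack}
\tau(s)\langle W,Y\rangle\le C\|\mc L(Y)\|\qquad
\text{for all }Y\in\mc S^N\text{ with range in }V.
\end{equation}

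Second, we show that $W$ is small on $V$ if $\dim V\le\gamma s$.
Here, $\gamma\in(0,1]$ is an absolute constant to be chosen. For $L\ge1$, denote
\[
S(L)\coloneqq\{Y\succeq0:\ \|Y\|_F\le1,\ \rank Y\le\gamma s,\ \tau(s)\langle W,Y\rangle\le Ls\}.
\]
Let $a=\gamma^{3/8}L^{-3/4}\le1$ and $t=a\tau(s)=\tau(a^{-2/3}s)$.
For $Y\in S(L)$, we have
$\langle Z,Y\rangle\le\sqrt{\gamma s}\,\lmax(Z-tW)_++aLs$.
So Lemma~\ref{lem:rough}(i) gives
\begin{equation}\label{wSL}
w(S(L))\le C\gamma^{3/8}L^{1/4}s .
\end{equation}
By Theorem~\ref{thm:gordon} and \eqref{conc}, with probability at least $1-2\exp(-\sqrt Ls^2/2)$,
all $Y\in S(L)$ of norm one satisfy $\|\mc L(Y)\|\le CL^{1/4}s$.
W.h.p.\ this holds for all $L=1,2,4,\dots$ at once.
Now let $Y\succeq0$ have norm one and range in $V$,
and write $\tau(s)\langle W,Y\rangle=L's$.
If $L'\ge1$, then \eqref{slack} gives $L'\le C(2L')^{1/4}$.
So there is an absolute constant $L_0\ge1$, independent of $\gamma$, such that
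\begin{equation}\label{inS}
Y\in S(L_0)\qquad\text{for all }Y\succeq0\text{ with range in }V\text{ and }\|Y\|_F\le1 .
\end{equation}

Finally, we show that w.h.p.\ $\dim V\le\gamma s$ is impossible. Let $\Delta=X-X_0$.

(i) For a unit vector $v\in V$, \eqref{inS} gives $v^TWv\le L_0s^{5/2}/N^2$.
This is at most $1/16$ if the constant in (i) is small. By \eqref{Wgood},
\[
\tfrac12\|X_0\|_F\le\|W^{1/2}X\|_F+3\|\Delta\|_F
\le\tfrac14\big(\|X_0\|_F+\|\Delta\|_F\big)+3\|\Delta\|_F .
\]
So $\|X_0\|_F\le13\|\Delta\|_F$ and $\|X\|_F\le14\|\Delta\|_F$.
Thus, $\Delta\ne0$ and $\Delta/\|\Delta\|_F$ belongs to
\[
14\,S(L_0)-[0,13]\cdot X_0/\|X_0\|_F .
\]
This set has width at most $14\,w(S(L_0))+13$.

(ii) By Theorem~\ref{thm:main}(i), w.h.p.\ $\Delta\ne0$.
Let $\Pi$ be the orthogonal projection onto $V$.
The matrix $\Pi\Delta\Pi$ is the difference of its positive and negative parts,
whose ranges lie in $V$.
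The matrix $\Delta-\Pi\Delta\Pi=\Pi X_0\Pi-X_0$ has rank at most $2r$.
All these matrices have norm at most $\|\Delta\|_F$.
By \eqref{inS}, $\Delta/\|\Delta\|_F$ belongs to
\[
S(L_0)-S(L_0)+\mc M_{2r}.
\]
This set has width at most $2\,w(S(L_0))+\frac14\sqrt m$.

In both cases, the displayed set does not depend on $\mc L$.
By \eqref{wSL}, its width is at most $\frac12\sqrt m$ when $\gamma$ is small and $m$ is large.
Since $\mc L(\Delta)=0$, this is excluded w.h.p.\ by \eqref{escape}.
\end{proof}

\begin{exm}
Let $r=1$ and $p=0$.
For the unit ball of Example~\ref{exm:ball} and $m=\lfloor0.8\,n^{8/5}\rfloor$,
w.h.p.\ every optimal measure has at least $c\,n^{4/5}$ points in its support,
although a measure with one atom is feasible.
For $m=\lceil0.9\,n^{8/5}\rceil$, w.h.p.\ the optimal measure has one atom.
For $\mc C=\mc S^N_+$, the two ranges in Theorem~\ref{thm:psd} overlap.
So the returned rank has order $\sqrt m$ whenever $1\ll m\le(1-\eps)m_*$,
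and it equals one for $m\ge(1+\eps)m_*$.
\end{exm}

\section{General objectives}\label{sec:gen}

Adding rows to $G$ moves its singular values away from zero.
The next theorem determines how much this helps.

\begin{theorem}\label{thm:rows}
Suppose $0\le p\le N$, $r=o(N)$ and $\mc C$ is admissible. Denote
\[
m_p\coloneqq\frac{rN^4}{\max\{p,s_*\}^3}=\min\Big\{r^{2/5}N^{8/5},\ \frac{rN^4}{p^3}\Big\}.
\]
If $m\ge Cm_p$, then w.h.p.\ $X_0$ is recovered.
If $m\le c\,m_p$, then w.h.p.\ $X_0$ is not a minimizer of \eqref{P}.
\end{theorem}

\begin{proof}
Note that $m_p\ge rN$.
By Lemma~\ref{lem:cone}, it suffices to show that w.h.p.\ $c\,m_p\le\delta\le Cm_p$.
We can assume that $\Omega(s_*)$ holds and $2\le\beta\le9$.

If $p\le s_*$, the upper bound follows from \eqref{dup} and Lemma~\ref{lem:rough}(ii) at $s=s_*$.
If $p>s_*$, then w.h.p.\ $\lambda_1(W)\ge cp^2/N^2$, by Theorem~\ref{thm:sing}(ii).
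Together with \eqref{eiglow}, this gives $\tr W^{-1}\le CN^2/p$.
For $t=L\tau(p)$, we get $\lambda_1(tW)\ge cL\sqrt p$ and $\tr(tW)^{-1}\le C\sqrt p/L$.
When $L$ is a large absolute constant, Lemma~\ref{lem:top} gives $F(t)\le N$.
So \eqref{dup} implies $\delta\le2rN+9L^2m_p\le Cm_p$.

For the lower bound, let $s=\lceil\max\{p,s_*\}\rceil$.
If $s\le N/6$, then \eqref{dlow} with $L=1$ and Lemma~\ref{lem:rough}(iii) give
\[
\sqrt\delta\ge\min\{s/4,\ c\sqrt r\,\tau(s)\}-3\ge c\sqrt{m_p},
\]
because $s^2\ge s_*^2\ge m_p$.
If $s>N/6$, then $m_p\le CrN$.
In this case, we use that $\mc D$ contains the subspace $\{\Delta\in T:\langle W,\Delta\rangle=0\}$,
so $\delta\ge rN/2-1$.
\end{proof}

Our last result gives two situations where the loss does not occur.
The first one is known \cite{OH10} and is included for comparison.
The second one shows that the interior assumption of the introduction is needed.

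\begin{prop}\label{prop:good}
Let $X_0\in\mathscr R_2(K)$ have rank $r\ge1$, and consider \eqref{opt}
or one of its moment relaxations, with the equations \eqref{model}.
Then w.h.p.\ $X_0$ is recovered in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $R=1+\|x\|^2$ and $m\ge(3+\eps)rN$ for a fixed $\eps>0$.
\item $R$ is as in \eqref{R}, the equation $\|x\|^2=1$ is a constraint of $K$, and $m\ge CrN$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{top1}, $\E\,\lmax(Z)\le\sqrt{2N}$.
Suppose the objective matrix is at least $aI$ with $a>0$, and let $t=(\sqrt{2N}+N^{1/4})/a$.
Then $F(t)\to0$ by \eqref{conc}, and \eqref{dup} gives
\begin{equation}\label{wellcond}
\delta\le(1+o(1))\big(1+2\beta/a^2\big)\,rN .
\end{equation}

(i) The objective matrix is $I$, so $a=\beta=1$. Now apply Lemma~\ref{lem:cone}(i).

(ii) Let $e$ be the first coordinate vector of $\re^N$.
The polynomial $\|x\|^2-1$ has Gram matrix $I-2ee^T$.
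So the problem does not change if $W$ is replaced by $W'\coloneqq W+\frac1{10}(I-2ee^T)$.
By rotation invariance and the Marchenko--Pastur law (see \cite{PS11}),
for fixed $\sigma>0$ we have
\[
e^T(W+\sigma I)^{-1}e\to\tfrac12\big(\sqrt{1+4/\sigma}-1\big)
\]
in probability. For $\sigma=\frac1{20}$, the limit equals $4$.
So w.h.p.\ $W+\frac1{20}I\succeq\frac15ee^T$, that is, $W'\succeq\frac1{20}I$.
Also, w.h.p.\ $\|W'\|\le5$, so the value of $\beta$ for $W'$ is at most $2\|W'\|^2\le50$.
Apply \eqref{wellcond} and Lemma~\ref{lem:cone}(i) to $W'$.
\end{proof}

\section{Conclusion}

We have analyzed random SOS objectives for moments of degree two,
Gaussian equations and $r=o(n)$ affinely independent interior atoms.
An objective generated by a square Gaussian matrix needs
asymptotically $c_*r^{2/5}n^{8/5}$ equations for recovery.
A higher relaxation order does not lower this threshold,
and neither do $e^{o(rn)}$ restarts.
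A Gaussian matrix with twice as many rows gives an objective that is still generic
and needs only $O(rn)$ equations.

Our proofs use that, near $X_0$, the moment cone coincides
with the positive semidefinite cone. This is special to degree two,
and we make no claim for higher degrees or for signed decompositions.
It also remains open whether $\rank X/\sqrt m$ has a limit
in Theorem~\ref{thm:psd} when $m/m_*$ converges.

\begin{thebibliography}{99}

\bibitem{AB15}
D.~Amelunxen and P.~B\"urgisser,
Intrinsic volumes of symmetric cones and applications in convex programming,
\emph{Mathematical Programming}, \textbf{149}(2015), 105--130.

\bibitem{ALMT14}
D.~Amelunxen, M.~Lotz, M.B.~McCoy and J.A.~Tropp,
Living on the edge: phase transitions in convex programs with random data,
\emph{Information and Inference}, \textbf{3}(2014), 224--294.

\bibitem{ALW20}
D.~Amelunxen, M.~Lotz and J.~Walvin,
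Effective condition number bounds for convex regularization,
\emph{IEEE Transactions on Information Theory}, \textbf{66}(2020), 2501--2516.

\bibitem{Bar95}
A.I.~Barvinok,
Problems of distance geometry and convex properties of quadratic maps,
\emph{Discrete and Computational Geometry}, \textbf{13}(1995), 189--202.

\bibitem{CRPW12}
V.~Chandrasekaran, B.~Recht, P.A.~Parrilo and A.S.~Willsky,
The convex geometry of linear inverse problems,
\emph{Foundations of Computational Mathematics}, \textbf{12}(2012), 805--849.

\bibitem{DS01}
K.R.~Davidson and S.J.~Szarek,
Local operator theory, random matrices and Banach spaces,
in: \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I,
North-Holland, 2001, 317--366.

\bibitem{FanZhou17}
J.~Fan and A.~Zhou,
A semidefinite algorithm for completely positive tensor decomposition,
\emph{Computational Optimization and Applications}, \textbf{66}(2017), 267--283.

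\bibitem{FLD20}
Y.V.~Fyodorov and P.~Le~Doussal,
Manifolds pinned by a high-dimensional random landscape: Hessian at the global energy minimum,
\emph{Journal of Statistical Physics}, \textbf{179}(2020), 176--215.

\bibitem{GM25}
L.~Gamertsfelder and B.~Mourrain,
The effective countable generalized moment problem,
preprint, arXiv:2501.09385.

\bibitem{Gor85}
Y.~Gordon,
Some inequalities for Gaussian processes and applications,
\emph{Israel Journal of Mathematics}, \textbf{50}(1985), 265--289.

\bibitem{HNW}
L.~Huang, J.~Nie and J.~Wang,
Moment-SOS relaxations for moment and tensor recovery problems,
preprint, arXiv:2404.18332.

\bibitem{Nie14}
J.~Nie,
The $\mathcal A$-truncated $K$-moment problem,
\emph{Foundations of Computational Mathematics}, \textbf{14}(2014), 1243--1276.

\bibitem{Nie23}
J.~Nie,
\emph{Moment and Polynomial Optimization}, SIAM, 2023.

\bibitem{ORS}
Optimal rank and stability of random semidefinite programs,
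preprint, arXiv:2612.48601.

\bibitem{OH10}
S.~Oymak and B.~Hassibi,
New null space results and recovery thresholds for matrix rank minimization,
preprint, arXiv:1011.6326.

\bibitem{Pas72}
L.A.~Pastur,
On the spectrum of random matrices,
\emph{Theoretical and Mathematical Physics}, \textbf{10}(1972), 67--74.

\bibitem{PS11}
L.~Pastur and M.~Shcherbina,
\emph{Eigenvalue Distribution of Large Random Matrices},
American Mathematical Society, 2011.

\bibitem{Pat98}
G.~Pataki,
On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,
\emph{Mathematics of Operations Research}, \textbf{23}(1998), 339--358.

\bibitem{RFP10}
B.~Recht, M.~Fazel and P.A.~Parrilo,
Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,
\emph{SIAM Review}, \textbf{52}(2010), 471--501.

\bibitem{RV09}
M.~Rudelson and R.~Vershynin,
Smallest singular value of a random rectangular matrix,
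\emph{Communications on Pure and Applied Mathematics}, \textbf{62}(2009), 1707--1739.

\bibitem{Sza91}
S.J.~Szarek,
Condition numbers of random matrices,
\emph{Journal of Complexity}, \textbf{7}(1991), 131--149.

\bibitem{TGV21}
Y.~Traonmilin, R.~Gribonval and S.~Vaiter,
A theory of optimal convex regularization for low-dimensional recovery,
preprint, arXiv:2112.03540.

\bibitem{ZhouFan14}
A.~Zhou and J.~Fan,
The CP-matrix completion problem,
\emph{SIAM Journal on Matrix Analysis and Applications}, \textbf{35}(2014), 127--142.

\end{thebibliography}
\end{document}
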